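# Limit theorems for genetic association scores and composite likelihood ratios in arbitrary pedigrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite likelihoods are most needed in large pedigrees, yet their evidential interpretation rests on having many independent families. We remove that requirement under the hypothesis of no association and no linkage. We consider a weighted sum of genotypes at one biallelic locus, with Mendelian transmission from unrelated founders in Hardy–Weinberg equilibrium. The pedigree may have any size, loops and inbreeding, and the weights any signs. We show that the sets of copies of the founder genes satisfy a Brascamp–Lieb inequality with sharp exponent 2. This inequality and its variance analogue give three results. (1) The classical Berry–Esseen bound holds for the founder contributions, with an absolute constant, although they are dependent. (2) Lindeberg's condition is sufficient for asymptotic normality, and it is necessary when the minor allele frequency is at most 0.21. (3) As the allele frequency tends to zero, the distribution is approximated by a compound Poisson law, uniformly over all pedigrees and weights. Suppose further that mean kinship in the sample is small relative to the allele frequency, and that the proportion affected stays away from 0 and 1. Then the kinship-adjusted composite likelihood ratio follows Royall's bump function exactly when the score is asymptotically normal. An example shows that it can otherwise violate even the bound $1/k$. For known allele frequency, we give a statistic that keeps this bound in every finite pedigree.

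## 1 Introduction

Association studies in founder populations and extended families often rely on a few large pedigrees, and sometimes on only one. Computing the real likelihood is then NP-hard, even without inbreeding (Piccolboni and Gusfield, 2003). Baskurt and Strug (2016) proposed measuring evidence by a composite likelihood ratio raised to a robust adjustment factor. Their theorems let the number of independent, identically distributed families tend to infinity. With one family these theorems do not apply, and the proposed estimate of the score variance is identically zero.

The variance can instead be computed from kinship coefficients, by conditioning on the phenotypes and treating the genotypes as random (Bourgain et al., 2003; Thornton and McPeek, 2007). The harder question is whether the standardized score is approximately normal. For a single pedigree this is usually checked by simulation or taken from general quasi-likelihood theory (e.g. Feng et al., 2011). The central limit theorems of Lange (1978) and Barton et al. (2023) concern a different limit, in which the number of loci grows.

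In probabilistic terms, inheritance at one locus is a voter model on a directed acyclic graph. Normal limits are known for particular graphs (e.g. Cox and Griffeath, 1983). The closest general result that we know is a sufficient condition of Igelbrink and Wakolbinger (2023) for randomly coloured partitions. It requires control both of the sizes of the blocks and of the fluctuations of the conditional variance. We show that in a pedigree the second requirement follows from the first.

### 1.1 Likelihood paradigm

In the likelihood paradigm, a ratio $L(\theta_1)/L(\theta_0)\ge k$ is strong evidence for $\theta_1$ over $\theta_0$. It is misleading if $\theta_0$ is true. For a real likelihood this happens with probability at most $1/k$, which is called the universal bound (Royall, 1997).

A substitute for the likelihood is expected to have two large-sample properties (Royall, 2000; Royall and Tsou, 2003). First, the ratio of a fixed false value to the true value should tend to zero. Second, for an alternative $c$ standard errors from the truth, the probability of misleading evidence should tend to the bump function
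$$
\Phi\left(-\frac{|c|}{2}-\frac{\log k}{|c|}\right), \tag{1}
$$
where $\Phi$ is the standard normal distribution function. The maximum of (1) over $c$ is $\Phi(-\sqrt{2\log k})$.

Section 2 develops the distribution theory for arbitrary pedigrees and uses it to study these two properties when there is no association or linkage. Section 3 gives an example in which the second property fails. Section 4 treats finite samples. All proofs are in Appendix A.

## 2 Methods

### 2.1 Pedigrees: definitions and notation

A *pedigree* is a finite set of individuals. Each is either a founder or has both parents in the set, and nobody is their own ancestor. The pedigree need not be connected, so it may include several families and unrelated controls.

Each individual has two genes at an autosomal locus. Each gene of a non-founder arises from a *meiosis*, in which a fair coin selects one of the two genes of the corresponding parent. Founder gene $f$ carries the minor allele when $\xi_f=1$, where $\xi_f$ is Bernoulli$(p)$ and $0<p\le 1/2$. All coins and all $\xi_f$ are independent. We write $q=1-p$.

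Let $D_f$ be the set of genes that are copies of $f$, including $f$ itself. These sets depend only on the coins, and they partition the genes of the pedigree. Let $n_{if}\in\{0,1,2\}$ count the genes of individual $i$ in $D_f$. The genotypes and the kinship matrix are
$$
X_i=\sum_f n_{if}\,\xi_f,\qquad K_{ij}=\frac14\sum_f E(n_{if}n_{jf}).
$$

Fix real weights $t_i$, with $t_i=0$ for individuals who are not genotyped. We study
$$
S=\sum_i t_i(X_i-2p)=\sum_f T_f(\xi_f-p),\qquad T_f=\sum_i t_i n_{if}. \tag{2}
$$
The additive composite score has this form, as do the numerators of the kinship-corrected tests cited above. We call $T_f$ the *contribution* of founder gene $f$. Put
$$
\tau^2=\sum_f ET_f^2=4\,t^\top Kt,\qquad \sigma^2=\operatorname{Var}S=pq\,\tau^2,\qquad Z=S/\sigma .
$$
We assume $\tau>0$ throughout.

### 2.2 An inequality for the descent of founder genes

Founder genes compete for the same descendants, and in a deep pedigree every $D_f$ may depend on every other. Theorem 1 limits the total effect of this dependence.

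**Theorem 1.** For every pedigree and all real functions $g_f$, the following hold.

(a) $\operatorname{Var}\sum_f g_f(D_f)\le 2\sum_f \operatorname{Var}g_f(D_f)$.

(b) If every $g_f$ is nonnegative, then $E\prod_f g_f(D_f)\le \prod_f\{E\,g_f(D_f)^2\}^{1/2}$.

In any pedigree with a non-founder, neither the constant 2 in (a) nor the exponent 2 in (b) can be lowered.

Part (b) has the form of the Brascamp–Lieb inequalities of Carlen, Lieb and Loss (2004, 2006) for the sphere and the symmetric group. We borrow their idea of following an evolution that changes only two factors at a time. Here the two factors belong to the founder genes carried by the transmitting parent. That pair is random, so Finner's (1992) inequality for fixed patterns of dependence does not give the result.

### 2.3 The distribution of the score

Define
$$
\Lambda=\frac1{\tau^2}\sum_f E\left\{T_f^2\min\left(1,\frac{|T_f|}{\sigma}\right)\right\}.
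$$
Along a sequence of pedigrees, $\Lambda\to0$ is equivalent to Lindeberg's condition,
$$
\frac1{\tau^2}\sum_f E\{T_f^2\,1(|T_f|>\varepsilon\sigma)\}\to0\quad\text{for every }\varepsilon>0 .
$$
This condition involves only the marginal law of each contribution.

To bound $\Lambda$ by kinship coefficients, define recursively from the youngest individuals upwards
$$
\gamma_i=t_i+\frac12\sum_{j\leftarrow i}\gamma_j,\qquad 
v_i=\gamma_i^2\,1(i\text{ is a founder})+\frac14\sum_{j\leftarrow i}\gamma_j^2 .
$$
The sums run over the meioses of parent $i$, and $j$ denotes the resulting child.

**Theorem 2.** For every pedigree, all weights and every $p\in(0,1/2]$,

(a) $\displaystyle \sup_x|P(Z\le x)-\Phi(x)|\le 48\,\Lambda$;

(b) $\displaystyle \Lambda\le \frac{3\,(v^\top Kv)^{1/2}}{(pq)^{1/2}\;t^\top Kt}$.

Up to its constant, (a) is the classical bound for independent summands. For $n$ unrelated individuals with weights $\pm1$, the two parts give the usual order $(npq)^{-1/2}$.

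The next theorem is the converse. Let $p_*=(3-\sqrt3)/6=0.2113\ldots$, the frequency at which $pq=1/6$.

**Theorem 3.** Consider any sequence of pedigrees and weights, indexed by $n$.

(a) If $\limsup p_n<p_*$, then $Z_n\to N(0,1)$ in distribution if and only if $\Lambda_n\to0$.

(b) Suppose that $Z_n\to N(0,1)$ at two different fixed frequencies in $(0,1/2]$. Then $\Lambda_n\to0$, and hence $Z_n\to N(0,1)$, at every fixed frequency.

Unlike Feller's converse for independent summands, Theorem 3 has no negligibility assumption. Some restriction on the frequency is needed, since Section 3 shows that (a) fails at $p=1/2$.

If there are $N$ founder genes, contributions with $|T_f|\le\tau/\sqrt{2N}$ account for at most half of $\tau^2$. Hence $\Lambda\ge\frac12\min\{1,(2Npq)^{-1/2}\}$. With a bounded number of founders and a fixed $p<p_*$, no choice of weights makes $Z$ asymptotically standard normal, however many descendants are sampled.

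For rare alleles we can describe the distribution whether or not Lindeberg's condition holds. For a finite measure $\kappa$ on $\mathbb R\setminus\{0\}$, let $\mathrm{CP}(\kappa)$ be the law of the sum of the points of a Poisson process with intensity $\kappa$. Define
$$
\nu(A)=p\sum_f P(T_f\in A\setminus\{0\}).
$$

**Theorem 4.** There is an absolute constant $C$ such that, for every pedigree, all weights and every $p\in(0,1/2]$,
$$
\sup_x\Big|P\Big(\sum_i t_iX_i\le x\Big)-\mathrm{CP}(\nu)\big((-\infty,x]\big)\Big|\le C\,p^{1/4}\{\log(1/p)\}^{1/2}.
$$

The bound does not depend on the number of carriers or on moments of the contributions. It extends to pedigrees, at a slower rate, the uniform approximation of Le Cam (1965) and Zaitsev (1983) for independent summands. In particular, if $p_n\to0$, every limit law of $S_n$ under any centring and scaling is infinitely divisible.

### 2.4 Composite likelihood inference in a single pedigree

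Suppose that $n$ members of the pedigree have observed genotypes $X_i$ and binary phenotypes $y_i$. Following Baskurt and Strug (2016), take logistic margins under working independence and profile out the intercept:
$$
CL_p(\beta)=\max_{\beta_0}\prod_{i=1}^n\frac{\exp\{y_i(\beta_0+\beta X_i)\}}{1+\exp(\beta_0+\beta X_i)} .
$$

By *no association and no linkage* we mean that the phenotypes and the choice of sample are independent of the coins and founder alleles. The true value is then $\beta=0$. We condition on the sample and its phenotypes. The phenotypes may therefore be arbitrarily dependent, and sampling may depend on them.

Set $t_i=y_i-\bar y$ in the sample and $t_i=0$ elsewhere, so that $S$ is the profile composite score at $\beta=0$. With $\hat p=\bar X/2$, define
$$
\hat a=\bar y(1-\bar y)\sum_{i=1}^n(X_i-\bar X)^2,\qquad \hat b=\hat p(1-\hat p)\tau^2,\qquad 
R_n(\beta)=\left\{\frac{CL_p(\beta)}{CL_p(0)}\right\}^{\hat a/\hat b},
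$$
and put $R_n=1$ if $\hat a=0$. This is the robust adjustment with the kinship variance in its denominator. Also let
$$
a=4pq\,\bar y(1-\bar y)\sum_{i=1}^nK_{ii},\qquad \bar K=n^{-2}\sum_{i,j=1}^nK_{ij}.
$$

**Theorem 5.** Assume no association and no linkage. Consider a sequence of studies in which $\bar y$ stays in a compact subset of $(0,1)$ and $\bar K/p\to0$.

(a) For each fixed $\beta\ne0$, $R_n(\beta)\to0$ in probability.

(b) For each $c\neq0$, $\ \log R_n(c\sigma/a)=cZ_n-c^2/2+o_P(1)$.

(c) The probability $P\{R_n(c\sigma/a)\ge k\}$ tends to the bump function (1) for all $c\ne0$ and $k>1$ if and only if $Z_n\to N(0,1)$. Thus $\Lambda_n\to0$ is sufficient, and it is necessary when $\limsup p_n<p_*$.

## 3 An example

### 3.1 Design

One founder, the *ancestor*, has $m$ children, each by a different founder. Each child has two offspring with a new founder, which gives $m$ sib pairs. Each of these $2m$ sibs has $m$ children, each by a different founder.

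We sample the last generation. In every pair, the children of the first sib are affected and those of the second are not. We add $2\lfloor m^{5/2}\rfloor$ unrelated individuals, half of them affected.

Fix $p$ and let $m\to\infty$. Nobody is inbred, $\bar y=1/2$, and the fraction of the sample that belongs to the family tends to zero. Hence $\bar K\to0$ and Theorem 5 applies.

### 3.2 Results

Let $X_{j1}$ and $X_{j2}$ be the genotypes of sib pair $j$. Then
$$
S=\frac m4\sum_{j=1}^m(X_{j1}-X_{j2})+\text{remainder}.
$$
The remainder is a sum of $O(m^{5/2})$ bounded, uncorrelated terms with mean zero.

Given the ancestor's genotype $g$, the differences $X_{j1}-X_{j2}$ are independent and identically distributed with mean zero. Each heterozygous parent of a pair adds $1/2$ to the variance of its difference. A child of the ancestor is heterozygous with probability $p$, $1/2$ or $q$ for $g=0,1,2$, and its mate with probability $2pq$.

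It follows that $\sigma^2\sim m^3pq/8$ and that $Z$ converges to a mixture of the laws $N(0,V_g)$. The mixing weights are $(\pi_0,\pi_1,\pi_2)=(q^2,2pq,p^2)$, and
$$
V_0=\frac12+\frac1{4q},\qquad V_1=\frac12+\frac1{8pq},\qquad V_2=\frac12+\frac1{4p}.
$$

By Theorem 5(b), the probability of misleading evidence at $c=\sqrt{2\log k}$ tends to $\sum_g\pi_g\Phi\{-(2\log k/V_g)^{1/2}\}$. Table 1 evaluates this limit. The bump function is accurate at $k=8$, but at $k=1000$ even the universal bound fails.

**Table 1.** Limiting probability of misleading evidence for $p=0.05$.

| $k$ | $8$ | $32$ | $10^3$ | $10^6$ |
|---|---|---|---|---|
| Maximum of the bump function | 0.021 | 0.0042 | $1.0\times10^{-4}$ | $7.3\times10^{-8}$ |
| Limit in this example | 0.021 | 0.0080 | $1.8\times10^{-3}$ | $1.7\times10^{-4}$ |

For either gene $f$ of the ancestor, the same decomposition gives
$$
T_f=\frac m4\sum_{j=1}^m(n_{j1,f}-n_{j2,f})+O_P(m).
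$$
The summands are independent and identically distributed, with mean zero and variance $1/4$. So $T_f/\tau\to N(0,1/8)$, and Lindeberg's condition fails at every fixed $p$. At $p=1/2$, however, all three $V_g$ equal 1 and $Z\to N(0,1)$. This is the exception mentioned after Theorem 3.

## 4 Finite samples and multiple testing

Genome-wide studies need bounds at values of $k$ for which an additive approximation error is of little use. Theorem 1(b) supplies such bounds. Suppose that $p$ is known, and let
$$
M(u)=qe^{-pu}+pe^{qu},\qquad \Psi(s)=\frac12\sum_f\log E\,M(sT_f)^2 .
$$

**Theorem 6.** For every pedigree, all weights and every real $s$, the following hold.

(a) $Ee^{sS}\le e^{\Psi(s)}$. Consequently $P\{e^{sS-\Psi(s)}\ge k\}\le1/k$ for all $k>1$.

(b) Suppose that $\sum_fE|T_f|^r\le \frac12\,r!\,B^{r-2}\tau^2$ for all integers $r\ge3$, and that $2B|s|<1$. Then
$$
\Psi(s)\le\frac{\sigma^2s^2}{2(1-2B|s|)} .
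$$

(c) If nobody is inbred, $\Psi(s)$ can be evaluated in a number of operations linear in the size of the pedigree, however many marriage loops it has.

The exponent 2 of Theorem 1 costs nothing to first order, because the leading term in (b) has the exact variance. Under the condition in (b), and for $2|c|B<\sigma$, the statistic
$$
\exp\left\{cZ-\frac{c^2}{2(1-2|c|B/\sigma)}\right\}
$$
obeys the universal bound. When $B/\sigma\to0$, its logarithm agrees with the expansion in Theorem 5(b). If such a statistic is used at $J$ null markers, the family-wise error rate is at most $J/k$, whatever the dependence between markers.

## 5 Summary

Each meiosis involves at most two founder genes. This fact gives a variance inequality and a product inequality whose constants do not depend on the pedigree. Through them, the Berry–Esseen bound, Bernstein's inequality and uniform compound Poisson approximation extend from independent observations to arbitrary pedigrees. So does the necessity of Lindeberg's condition, for minor allele frequencies bounded below $p_*$.

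For the composite likelihood ratio, under the assumptions of Theorem 5, low mean kinship ensures that the evidence eventually favours the true null value. It does not ensure the bump function. That depends on the contributions of founder genes, including those of ancestors who were never genotyped. Theorem 2(b) gives a sufficient condition that can be computed from the pedigree and the phenotypes.

The results have limits. They concern additive coding at one locus with independent founder genes, and the composite likelihood results concern the true value $\beta=0$. The constants have not been optimized, and the rate in Theorem 4 may not be best possible. We have not determined whether normality at a single fixed frequency in $[p_*,1/2)$ forces Lindeberg's condition.

## Appendix A: Proofs of Theorems 1–6

### A.1 Results used from the literature

Throughout, $C$ denotes an absolute constant that may change from line to line.

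**R1** (Chen and Shao, 2001). If $Y_f$ are independent with mean zero and $\sum_fEY_f^2=1$, then
$$
\sup_x\Big|P\Big(\sum_fY_f\le x\Big)-\Phi(x)\Big|\le4.1\sum_fE\min(Y_f^2,|Y_f|^3).
$$

**R2** (Zaitsev, 1983). Let $u_f$ be real numbers and $\xi_f$ independent Bernoulli$(p)$ variables. The distribution functions of $\sum_fu_f\xi_f$ and $\mathrm{CP}(p\sum_{u_f\neq0}\delta_{u_f})$ differ by at most $Cp$. Le Cam's (1965) bound $Cp^{1/3}$ would also suffice.

**R3** (Petrov, 1975, Chapter III). The law $\mathrm{CP}(\kappa)$ gives any interval of length $r>0$ probability at most $C\{\int\min(1,y^2/r^2)\,\kappa(dy)\}^{-1/2}$.

### A.2 Proof of Theorem 1

Number the meioses $\ell=1,\dots,L$ so that the two which produce an individual precede all those in which that individual is the parent. Let $\mathcal F_\ell$ be generated by the first $\ell$ coins. The parent in meiosis $\ell$ carries copies of founder genes $A_\ell$ and $B_\ell$, which may coincide. Both are $\mathcal F_{\ell-1}$-measurable.

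Fix the first $\ell-1$ coins and let $f\notin\{A_\ell,B_\ell\}$. The gene produced by meiosis $\ell$ lies outside $D_f$ for both values of coin $\ell$. A later gene belongs to $D_f$ exactly when the gene it copies does. By induction along the ordering, changing coin $\ell$ with all other coins fixed leaves $D_f$ unchanged. Averaging over the later coins gives, for any function $g$,
$$
E\{g(D_f)\mid\mathcal F_\ell\}=E\{g(D_f)\mid\mathcal F_{\ell-1}\}\quad\text{on the event }f\notin\{A_\ell,B_\ell\}. \tag{3}
$$

(a) Let $\Delta_{f\ell}$ be the increments of the martingale $E\{g_f(D_f)\mid\mathcal F_\ell\}$. By (3), at most two of them are nonzero at each step. Therefore
$$
\operatorname{Var}\sum_fg_f(D_f)=\sum_\ell E\Big(\sum_f\Delta_{f\ell}\Big)^2\le2\sum_\ell\sum_fE\Delta_{f\ell}^2=2\sum_f\operatorname{Var}g_f(D_f).
$$

(b) Let $G_f(\ell)=E\{g_f(D_f)^2\mid\mathcal F_\ell\}$. By (3), only the factors indexed by $A_\ell$ and $B_\ell$ in $\prod_fG_f(\ell)^{1/2}$ can change at step $\ell$. Apply the conditional Cauchy–Schwarz inequality to these two factors, or Jensen's inequality if $A_\ell=B_\ell$. This shows that the product is a supermartingale. Comparing $\ell=L$ with $\ell=0$ proves (b).

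For sharpness, take a founder who has genes $f,f'$ and a child, and let $w$ be the transmitted gene. Put $g_f=1(w\in D_f)$ and $g_{f'}=1(w\notin D_{f'})$, and let all other functions equal 1. The two indicators are the same Bernoulli$(1/2)$ variable, so (a) is an equality. The left side of (b) is $1/2$. The product of the $L^r$ norms is $2^{-2/r}$, which is smaller when $r<2$. ∎

The following consequence is used twice.

**Lemma 1.** If each $U_f$ is a function of $D_f$, then
$$
\log E\exp\Big\{\sum_fU_f(\xi_f-p)\Big\}\le\frac12\sum_f\log E\,M(U_f)^2\le pq\sum_{r\ge2}\frac{2^{r-2}}{r!}\sum_fE|U_f|^r .
$$

*Proof.* Given the coins, the expectation on the left is $\prod_fM(U_f)$. Theorem 1(b) then gives the first inequality.

Next, $M(u)^2$ is the moment generating function of a variable with mean zero, variance $2pq$ and absolute value at most 2. Hence $M(u)^2\le1+2pq\sum_{r\ge2}2^{r-2}|u|^r/r!$. Now use $\log(1+x)\le x$. ∎

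### A.3 Proof of Theorem 2

(a) Rescale the weights so that $\tau=1$, and hence $\sigma=\sqrt{pq}$. Then $Z=\sum_fT_f\zeta_f$, where $\zeta_f=(\xi_f-p)/\sigma$ has variance 1 and $|\zeta_f|\le1/\sigma$. Given the coins, $Z$ has variance $W=\sum_fT_f^2$, and $EW=1$.

*Concentration of $W$.* Let $\rho(w)=\min\{(w-1)^2,|w-1|\}$. Split $W=W'+W''$ according to whether $|T_f|\le1$ or $|T_f|>1$. Theorem 1(a) gives
$$
\operatorname{Var}W'\le2\sum_fE\{T_f^41(|T_f|\le1)\}.
$$
For real $u$ and $u'$, we have $\min\{(u+u')^2,|u+u'|\}\le4u^2+2|u'|$, as one sees by considering which of $|u|$ and $|u'|$ is larger. Taking $u=W'-EW'$ and $u'=W''-EW''$ gives
$$
E\rho(W)\le4\operatorname{Var}W'+4EW''\le8\sum_fE\{T_f^2\min(1,T_f^2)\}\le8\Lambda. \tag{4}
$$

*Conditional normal approximation.* Fix $x$. Let $P_x=P(Z\le x\mid\text{coins})$ and $H(w)=\Phi(x/\sqrt w)$. On $\{W\ge1/2\}$, R1 gives
$$
|P_x-H(W)|\le4.1\cdot2^{3/2}\sum_fT_f^2\min(1,|T_f|/\sigma).
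$$

Write $z=x/\sqrt w$ and let $\phi$ be the standard normal density. Then
$$
H'(w)=-\frac{z\phi(z)}{2w},\qquad H''(w)=\frac{(3z-z^3)\phi(z)}{4w^2}.
$$
For $w\ge1/2$ we have $|H'|\le1/4$ and $|H''|\le1$. Hence $|H(w)-H(1)-H'(1)(w-1)|\le\rho(w)$.

On $\{W<1/2\}$ we use $|P_x-\Phi(x)|\le1$, $|H'(1)|\le1/8$ and $\rho(W)\ge1/4$. In both cases,
$$
|P_x-\Phi(x)-H'(1)(W-1)|\le12\sum_fT_f^2\min(1,|T_f|/\sigma)+\tfrac92\rho(W).
$$
The term $H'(1)(W-1)$ has mean zero. Taking expectations and applying (4) gives the bound $12\Lambda+36\Lambda$.

(b) We use the familiar decomposition into Mendelian sampling terms (Henderson, 1976). Give each gene the weight of its owner. By the recursion defining $\gamma_i$, a given gene of $i$ and its later copies have expected total weight $\gamma_i$.

Fix $f$, let $i_0$ be its owner, and put $N_\ell=E(T_f\mid\mathcal F_\ell)$. Then $N_0=\gamma_{i_0}$. If meiosis $\ell$ has parent $i$ and child $j$, the increment is
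$$
\Delta_\ell=\gamma_j\{1(\text{the new gene is in }D_f)-n_{if}/2\}.
$$
It is conditionally symmetric, and $\Delta_\ell^2=\frac14\gamma_j^2\,1(n_{if}=1)$ is $\mathcal F_{\ell-1}$-measurable. Thus
$$
Q_f:=N_0^2+\sum_\ell\Delta_\ell^2\le\sum_iv_in_{if}.
$$

We have $E(T_f^2\mid\mathcal F_{\ell-1})\ge N_{\ell-1}^2+\Delta_\ell^2$ and $ET_f^2\ge N_0^2$. Therefore
$$
ET_f^4=N_0^4+\sum_\ell E(6N_{\ell-1}^2\Delta_\ell^2+\Delta_\ell^4)\le6E(Q_fT_f^2).
$$
By Cauchy–Schwarz, $ET_f^4\le36EQ_f^2$. Summing over $f$ gives $\sum_fET_f^4\le144\,v^\top Kv$. Finally,
$$
\Lambda\le\frac{\sum_fE|T_f|^3}{\tau^2\sigma}\le\frac{(\sum_fET_f^4)^{1/2}}{\tau\sigma}\le\frac{12\,(v^\top Kv)^{1/2}}{4\sqrt{pq}\;t^\top Kt}. \qquad\blacksquare
$$

### A.4 Proof of Theorem 3

Sufficiency follows from Theorem 2(a). For necessity, keep the normalization $\tau=1$ and suppress the index $n$. For $\theta>0$, let $T_{f,\theta}=T_f1(|T_f|\le\theta)$ and define
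$$
Z_\theta=\sum_fT_{f,\theta}\zeta_f,\qquad W_\theta=\sum_fT_{f,\theta}^2,\qquad L_\theta=\sum_fET_{f,\theta}^4,\qquad \delta_\theta=1-EW_\theta=E(Z-Z_\theta)^2 .
$$
The fourth cumulant of $\zeta_f$ is $(1-6pq)/(pq)$. Conditioning on the coins gives
$$
EZ_\theta^4=3EW_\theta^2+(1-6pq)\frac{L_\theta}{pq}. \tag{5}
$$
By Cauchy–Schwarz we also have
$$
\Lambda\le\delta_\theta+\{L_\theta/(pq)\}^{1/2}. \tag{6}
$$

**Lemma 2.** If $Z_n\to N(0,1)$, then with $\theta=A\sigma$,
$$
\lim_{A\to\infty}\limsup_n\big\{\delta_\theta+|EZ_\theta^4-3|\big\}=0 .
$$

*Proof.* Let $Y$ be standard normal. Given the coins, $Z_\theta$ and $Z-Z_\theta$ are independent with mean zero. By Jensen's inequality, for every convex $h$,
$$
Eh(Z_\theta)\le Eh(Z),\qquad Eh(Z-Z_\theta)\le Eh(Z). \tag{7}
$$
Since $E|\zeta_f|=2\sigma$,
$$
E|Z-Z_\theta|\le2\sigma\sum_fE\{|T_f|1(|T_f|>A\sigma)\}\le2/A. \tag{8}
$$

*The discarded variance.* For $R>0$ we have $x^2\le R|x|+(x^2-R^2)_+$. Moreover,
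$$
E(Z^2-R^2)_+=1-E\min(Z^2,R^2)\to E(Y^2-R^2)_+ .
$$
By (7) and (8), $\limsup_n\delta_\theta\le2R/A+E(Y^2-R^2)_+$. Let $A\to\infty$ and then $R\to\infty$.

*Upper bound on the fourth moment.* Apply Lemma 1 with $U_f=\pm T_{f,\theta}/\sigma$. Here $|U_f|\le A$ and $pq\sum_fEU_f^2\le1$, so $\log Ee^{\pm Z_\theta}\le e^{2A}$. For fixed $A$, the variables $Z_\theta^4$ are therefore uniformly integrable in $n$.

Let $h_R$ equal $x^4$ on $[-R,R]$ and continue along its tangents outside that interval. This function is convex and has linear growth. Since $EZ^2=1$, (7) gives $\limsup_nEh_R(Z_\theta)\le Eh_R(Y)\le3$. Letting $R\to\infty$ and using uniform integrability yields $\limsup_nEZ_\theta^4\le3$.

*Lower bound on the fourth moment.* The function $\min(x^4,R^4)$ has Lipschitz constant $4R^3$. By (8),
$$
\liminf_nEZ_\theta^4\ge E\min(Y^4,R^4)-8R^3/A .
$$
Again let $A\to\infty$ and then $R\to\infty$. ∎

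(a) Since $EW_\theta^2\ge(1-\delta_\theta)^2$, equation (5) gives
$$
(1-6pq)\frac{L_\theta}{pq}\le|EZ_\theta^4-3|+6\delta_\theta .
$$
The factor $1-6pq$ is eventually bounded below by a positive constant. Lemma 2 and (6) now give $\Lambda_n\to0$.

(b) The quantities $W_\theta$, $L_\theta$ and $\delta_\theta$ do not depend on the allele frequency. Write (5) at the two frequencies $p'$ and $p''$, with the same $\theta$, and subtract. The difference of the right sides is
$$
\left(\frac1{p'q'}-\frac1{p''q''}\right)L_\theta ,
$$
and the coefficient is nonzero. Both frequencies are fixed, so Lemma 2 applies to each as $\theta\to\infty$. Hence $\lim_{\theta\to\infty}\limsup_n(L_\theta+\delta_\theta)=0$. By (6), $\Lambda_n\to0$ at every fixed frequency. ∎

### A.5 Proof of Theorem 4

By enlarging $C$ we may assume $p\le1/16$. Put
$$
\varepsilon=p^{1/4}\{\log(1/p)\}^{1/2},\qquad \lambda=\varepsilon^{-2},
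$$
so that $p\lambda\le1$ and $\sqrt{p\lambda}\,\log(1/p)=\varepsilon$.

Let $\hat\nu=p\sum_{T_f\ne0}\delta_{T_f}$ and $\mu=\hat\nu-\nu$. These measures are carried by the finite support of $\nu$, and $E\hat\nu=\nu$. Write $\mu(h)=\int h\,d\mu$. For any nonrandom $h$ with $h(0)=0$, Theorem 1(a) gives
$$
E\,\mu(h)^2\le2p^2\sum_fE\,h(T_f)^2=2p\,\nu(h^2). \tag{9}
$$

We have $\sum_it_iX_i=\sum_fT_f\xi_f$. By R2, applied given the coins, it suffices to show that the distribution functions of $E\,\mathrm{CP}(\hat\nu)$ and $\mathrm{CP}(\nu)$ differ by at most $C\varepsilon$.

*Step 1: choice of scale.* If $\nu(\mathbb R)\le\lambda$, set $r=0$. Otherwise choose $r>0$, by continuity, so that
$$
\int\min(1,y^2/r^2)\,\nu(dy)=\lambda .
$$
In both cases $\nu(|y|>r)\le\lambda$. If $r>0$, R3 shows that $\mathrm{CP}(\nu)$ gives every interval of length $r$ probability at most $C\varepsilon$.

*Step 2: large jumps.* Let
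$$
\Gamma=\sup_{u\ge r}|\mu((u,\infty))|+\sup_{u\ge r}|\mu((-\infty,-u))| .
$$
We show that $E\Gamma\le C\varepsilon$, using the dyadic argument of Rademacher and Menshov. The two suprema are treated alike, so consider the first.

For $z\in[0,\lambda]$ and each atom $y>r$ of $\nu$, set
$$
k_z(y)=\min\left\{1,\frac{\{z-\nu((y,\infty))\}_+}{\nu(\{y\})}\right\},
$$
and set $k_z=0$ elsewhere. These functions increase with $z$ and satisfy $\nu(k_z)=\min\{z,\nu((r,\infty))\}$. On the support of $\nu$, every indicator $1_{(u,\infty)}$ with $u\ge r$ is one of them.

For $z<z'$ we have $0\le k_{z'}-k_z\le1$, so (9) gives $E\mu(k_{z'}-k_z)^2\le2p(z'-z)$. Divide $[0,\lambda]$ into $2^j$ equal intervals. The squared increments of $\mu(k_z)$ over these intervals have expected sum at most $2p\lambda$. So the largest absolute increment has expectation at most $\sqrt{2p\lambda}$.

Let $J=\lceil\log_2(1/p)\rceil$. At a grid point of level $J$, $\mu(k_z)$ is a sum of at most one increment from each level $0,\dots,J$. Between grid points, monotonicity adds at most $\lambda2^{-J}\le p\lambda$. Hence
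$$
E\sup_z|\mu(k_z)|\le(J+1)\sqrt{2p\lambda}+p\lambda\le C\varepsilon .
$$

*Step 3: interpolation.* Let $g:\mathbb R\to[0,1]$ be nondecreasing. Given the coins, let $Y_s$ have law $\mathrm{CP}(\nu+s\mu)$ for $0\le s\le1$. Differentiating the convolution exponential in $s$ gives
$$
\mathrm{CP}(\hat\nu)(g)-\mathrm{CP}(\nu)(g)=\int_0^1\mu(h_s)\,ds,\qquad h_s(y)=E\{g(Y_s+y)-g(Y_s)\mid\text{coins}\}. \tag{10}
$$
The function $h_s$ is random. However, it is always nondecreasing, vanishes at zero and has oscillation at most 1.

Let $\chi(y)=\max\{-r,\min(y,r)\}$. Then $h_s-h_s\circ\chi$ is nondecreasing, vanishes on $[-r,r]$ and has oscillation at most 1. On the support of $\nu$, it is therefore a linear combination of indicators of the half-lines appearing in $\Gamma$, with absolute coefficients summing to at most 1. Thus
$$
|\mu(h_s-h_s\circ\chi)|\le\Gamma. \tag{11}
$$

If $r=0$, then $h_s\circ\chi=0$. Taking $g=1_{(x,\infty)}$ in (10) and using Step 2 completes the proof in this case.

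*Step 4: small jumps.* Suppose that $r>0$. Take a smooth nondecreasing $g=g_x$ that equals 0 on $(-\infty,x]$ and 1 on $[x+r,\infty)$, with $|g'|\le C/r$ and $|g''|\le C/r^2$. The function $h_s$ satisfies the same derivative bounds. Taylor's formula gives
$$
h_s\circ\chi=h_s'(0)\chi+\int_0^rh_s''(u)(\chi-u)_+\,du+\int_0^rh_s''(-u)(-\chi-u)_+\,du .
$$
Consequently,
$$
|\mu(h_s\circ\chi)|\le\frac Cr|\mu(\chi)|+\frac C{r^2}\int_0^r\big\{|\mu((\chi-u)_+)|+|\mu((-\chi-u)_+)|\big\}\,du .
$$

The functions on the right are nonrandom and bounded in absolute value by $|\chi|$, and $\nu(\chi^2)=r^2\lambda$. By (9), the right side has expectation at most $C\sqrt{p\lambda}\le C\varepsilon$. Together with (10), (11) and Step 2, this gives
$$
|E\,\mathrm{CP}(\hat\nu)(g_x)-\mathrm{CP}(\nu)(g_x)|\le C\varepsilon\quad\text{for all }x .
$$
Finally, $g_x\le1_{(x,\infty)}\le g_{x-r}$, and $\mathrm{CP}(\nu)(g_{x-r}-g_x)\le C\varepsilon$ by Step 1. The theorem follows. ∎

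### A.6 Proof of Theorem 5

*Step 1: the adjustment factor.* Since $\operatorname{Var}\bar X=4pq\bar K=o(p^2)$, we have $\hat p/p\to1$ in probability. As $q\ge1/2$, it follows that $\hat b/\sigma^2\to1$ in probability.

Next let $I_i=1(X_i=2)$, so that $X_i^2=X_i+2I_i$. The event $\{I_i=1\}$ is a disjoint union of events, each of which specifies the two ancestral lines of $i$ and the founder alleles at their ends. Two such events, one for $i$ and one for $j$, are independent if their lines have no gene in common. Hence
$$
P(I_i=I_j=1,\text{ no line of }i\text{ meets a line of }j)\le P(I_i=1)P(I_j=1).
$$
If the lines do meet and $I_i=1$, then $i$ and $j$ share a founder gene carrying the minor allele. This has probability at most $4pK_{ij}$. Thus $\operatorname{Var}\sum_iI_i\le4pn^2\bar K=o(n^2p^2)$.

It follows that
$$
\sum_i(X_i-\bar X)^2=\sum_i\operatorname{Var}X_i+o_P(np)=4pq\sum_iK_{ii}+o_P(np).
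$$
The leading term is at least $np$, because $K_{ii}\ge1/2$. So $\hat a/a\to1$ in probability. Also $|t_i|\le1$ gives $\sigma^2\le4pn^2\bar K$, and hence
$$
\sigma/a=O\{(\bar K/p)^{1/2}\}\to0. \tag{12}
$$

*Step 2: the profile likelihood.* Let $d(u)=\log(1-\bar y+\bar ye^u)-\bar yu$. Writing $\beta_0=\operatorname{logit}\bar y+\alpha$ and using $\sum_it_i=0$, we obtain
$$
\log\frac{CL_p(\beta)}{CL_p(0)}=\beta S-\min_\alpha\sum_id(\alpha+\beta X_i).
$$
Here $d(0)=d'(0)=0$, $d''(0)=\bar y(1-\bar y)$ and $|d'''|\le d''$. So $d(u)$ lies within a factor $e^{\pm|u|}$ of $\bar y(1-\bar y)u^2/2$.

Both $\sum_id(\alpha+\beta X_i)$ and $\sum_i(\alpha+\beta X_i)^2$ are minimized at some $\alpha$ between $0$ and $-2\beta$. In that range $|\alpha+\beta X_i|\le2|\beta|$ for every $i$. With $h=\beta\hat a/\sigma$, it follows that
$$
\log R_n(\beta)=\frac{\sigma^2}{\hat b}\left(hZ-\frac{\vartheta h^2}2\right)\quad\text{for some }\vartheta\in[e^{-2|\beta|},e^{2|\beta|}]. \tag{13}
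$$
This holds on the event $\hat a>0$, whose probability tends to 1.

*Step 3: conclusions.* The sequence $Z_n$ is tight because $EZ_n^2=1$. For fixed $\beta\neq0$, (12) gives $|h|\to\infty$ in probability, so (13) proves (a). For $\beta=c\sigma/a$ we have $\beta\to0$ and $h\to c$ in probability, so (13) proves (b).

If $Z_n\to N(0,1)$, then (b) gives the bump function. Conversely, suppose that the bump function is the limit for all $c\ne0$ and $k>1$. Let $Z_\infty$ be any subsequential limit of $Z_n$.

Every $x>0$ can be written as $|c|/2+\log k/|c|$ with $k>1$. By (b), using both signs of $c$,
$$
P(Z_\infty\ge x)=P(Z_\infty\le-x)=\Phi(-x)
$$
whenever $\pm x$ are continuity points of the law of $Z_\infty$. So $Z_\infty$ is standard normal, and $Z_n\to N(0,1)$. The last sentence of (c) follows from Theorems 2 and 3. ∎

### A.7 Proof of Theorem 6

Apply Lemma 1 with $U_f=sT_f$. Its first inequality and Markov's inequality give (a). Its second inequality gives
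$$
\Psi(s)\le\tfrac12\,pq\,\tau^2s^2\sum_{r\ge2}(2B|s|)^{r-2},
$$
which is (b).

For (c), suppose that nobody is inbred. There is then at most one path of descent from any individual to any other, since the individual at which two such paths first rejoin would be inbred. So the descendants of each individual form a tree.

Let $\psi_i(u)$ be the moment generating function of the total weight of a given gene of $i$ and its later copies. Different branches of the tree use different coins, so
$$
\psi_i(u)=e^{ut_i}\prod_{j\leftarrow i}\frac{1+\psi_j(u)}2 .
$$
For a given $u$, one upward pass through the pedigree computes every $\psi_i(u)$. If $f$ belongs to founder $i$, then
$$
E\,M(sT_f)^2=q^2\psi_i(-2ps)+2pq\,\psi_i\{(q-p)s\}+p^2\psi_i(2qs).
$$
Three passes therefore give $\Psi(s)$. ∎
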